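\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\Net}{\mathcal N}
\newcommand{\T}{\mathcal T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathfrak R}
\newcommand{\Hb}{\mathfrak H}
\newcommand{\Rl}{\mathfrak R^{\mathrm{loc}}}
\newcommand{\Hl}{\mathfrak H^{\mathrm{loc}}}
\newcommand{\Ml}{\mathcal M^{\mathrm{loc}}_{\mathcal F}}
\newcommand{\Ball}{\mathrm B_2}
\newcommand{\TV}{\operatorname{TV}}

\title{The minimax risk of robust density estimation is not local}
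\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimax rates in density estimation are usually read off from the geometry of the class inside balls whose radius is the estimation error. Liu and Neykov obtained such a description when an adversary corrupts a fraction $\epsilon$ of $N$ observations, under a condition on the class, and asked what happens without it. We prove that in general no local description exists. Put $\delta=(\epsilon+1/(N\epsilon))^{1/15}$. Whenever $\delta$ is small, there is a convex class of densities with values in $[1/2,3/2]$ whose squared $L_2$ minimax risk is of order $\epsilon$, although the risk over each of its balls of radius $\sqrt{\epsilon/\delta}$ is $O(\delta\epsilon)$. Under Huber contamination the risk of the whole class is also $O(\delta\epsilon)$, so the two models have polynomially different rates on convex classes. We then determine the scale at which locality returns. For every star-shaped class $\F$, the adversarial risk $\R$ is at most twice the largest risk over a ball of radius $\Delta$, provided that
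\[
\Delta^2\ge C\,\R\,\bigl(1+\log\Ml(\Delta,c)\bigr),
\]
where $\log\Ml$ is the local entropy. This condition is optimal up to the constant $C$, even for convex classes. Under Huber contamination the entropy factor is never needed.
\end{abstract}

\section{Introduction}
For a star-shaped class $\F$ of densities bounded above and below, the squared $L_2$ minimax risk from $N$ clean observations is of order $\tau^{*2}\wedge d^2$. Here $d$ is the diameter of $\F$ and $\tau^*$ solves the Le Cam equation
\begin{equation}\label{eq:lecam}
\tau^*=\sup\{\tau: N\tau^2\le\log\Ml(\tau,c)\};
\end{equation}
see \citet{SN}, \citet{LN} and Definition~\ref{def:ent}. The equation expresses a localization principle: the whole class is no harder than its hardest ball with radius comparable to the error.

\citet{LN} let an adversary replace $\epsilon N$ of the observations. Up to constants and truncation at $d^2$, they bound the risk above by $\tau^{*2}\vee\epsilon$ and below by $\tau^{*2}\vee\xi(\epsilon)$, where
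\[
\xi(\epsilon)=\sup\{\|f-g\|_2^2: f,g\in\F,\ \TV(f,g)\le\epsilon\}.
\]
The bounds agree when $\xi(\epsilon)\gtrsim\epsilon$, and they ask whether the optimal rate can be reached without this condition. One would naturally look for a finer local quantity, such as an entropy involving both metrics. We show that no such quantity can work, because the localization principle itself is false in this model. We also find the sharp principle that replaces it.

\begin{definition}[Density classes]
Let $\mu$ be a probability measure on a compact set $B\subset\mathbb R^p$, and let $\F_B^{[\alpha,\beta]}$ be the set of $\mu$-densities with values in $[\alpha,\beta]$, where $0<\alpha<\beta<\infty$. A subset $\F$ is star-shaped about $f_0\in\F$ if $f_0+\lambda(f-f_0)\in\F$ for all $f\in\F$ and $\lambda\in[0,1]$. All our examples have $B=[0,1]$ with Lebesgue measure.
\end{definition}

\begin{definition}[Global and local risks]
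In the \emph{adversarial model}, $\tilde X_1,\dots,\tilde X_N$ are i.i.d.\ from $f$. We observe $\mathbf X=\mathcal C(\tilde{\mathbf X})\in B^N$, where the possibly randomized map $\mathcal C$ changes at most $\epsilon N$ coordinates. Set
\[
\R(\F)=\inf_{\hat f}\sup_{f\in\F}\sup_{\mathcal C}\E\|\hat f(\mathbf X)-f\|_2^2,
\qquad
\Rl(\F,\Delta)=\sup_{g\in\F}\R\bigl(\F\cap\Ball(g,\Delta)\bigr).
\]
In the \emph{oblivious model}, the observations are i.i.d.\ from an arbitrary law within total variation distance $\epsilon$ of $f$. This includes Huber's model. The corresponding risks are denoted by $\Hb(\F)$ and $\Hl(\F,\Delta)$.
\end{definition}

Thus $\Rl(\F,\Delta)$ is the risk of a statistician who is told, before the sample is drawn, a density within $\Delta$ of the truth.

\medskip
\textit{\textbf{Core Problem:}} For which radii $\Delta$ is $\Rl(\F,\Delta)\asymp\R(\F)$? In particular, can a hint be useful when it is much less accurate than an estimate that the statistician could compute unaided?
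\medskip

In the oblivious model such a hint is useless (Proposition~\ref{prop:obl}). In the adversarial model it can lower the risk by a polynomial factor, even on a convex class (Theorem~\ref{thm:main}). Consequently no local formula gives the adversarial rate (Corollary~\ref{cor:nogo}). A radius that always suffices is obtained from \eqref{eq:lecam} by replacing $N$ with $1/\R(\F)$, and in general nothing smaller suffices (Theorems~\ref{thm:radius} and~\ref{thm:sharp}).

\begin{remark}
The usual argument for locality computes the hint from one part of the sample and uses it on another. An adversary who sees both parts can move the hint slightly, in a direction that depends on the sampling noise in the second part. The hint stays accurate but becomes misleading. Our lower bound shows that this defeats every estimator, including those that do not split the sample.
\end{remark}

\subsection{Related Literature}
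Entropy descriptions of minimax rates go back to \citet{LeCam}, \citet{Birge} and \citet{YB}. Under adversarial corruption, local entropy gives the exact rate for Gaussian mean estimation with star-shaped constraints \citep{PN,PeN}, and it gives bounds for nonparametric regression \citep{LiN}. \citet{CGR16,CGR18} developed a general theory for Huber's model. Its lower bound is the maximum of the clean rate and a modulus of continuity such as $\xi$.

Adaptive and oblivious corruption are equivalent up to a polynomial change in the sample size, with a dependence on the domain size \citep{BLMT,BV}. They are also comparable for testing two simple hypotheses \citep{VPJ}. The closest results to ours are two separations. \citet{CHLLN} separate the models for Gaussian mean testing. \citet{LBK} give a class on an infinite domain that can be learned in total variation under Huber contamination but not under adaptive corruption. Our work differs from these in three ways:
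\begin{enumerate}
\item Our main comparison is between a class and its own balls, under the same adversary. The separation from Huber's model is a consequence.
\item Our classes are convex and have bounded likelihood ratios, which is the setting most favorable to entropy methods.
\item We prove a matching positive theorem for all star-shaped classes.
\end{enumerate}

Several ingredients are borrowed. Placing side information on a rare event appears in \citet{BBKL}. Transport inequalities are due to \citet{Marton} and \citet{Tal}, and \citet{MDM} used concentration of measure to build poisoning attacks. The idea of reversing a Gaussian projection by a short move is familiar from \citet{ARV}. Our positive result uses the Gaussian mechanism of \citet{DKMMN} in the manner of adaptive data analysis \citep{BNSSSU}. Its entropy factor parallels the $\sqrt{\text{dimension}}$ factor in the random partitions of \citet{CCGGP}.

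\subsection{Organization}
Section~\ref{sec:lower} gives a lower bound based on transport and constructs the classes to which we apply it. Section~\ref{sec:upper} bounds the local risks of these classes and states the general localization results. Section~\ref{sec:rate} draws the consequences for minimax rates, and Section~\ref{sec:disc} lists open questions. Proofs are in the appendices.

\subsection{Notation}
We write $\|\cdot\|_2$ for the norm of $L_2(\mu)$ and $\Ball(g,\Delta)$ for its closed balls. Norms and inner products of vectors are normalized: for $w,w'\in\mathbb R^q$, we put $\langle w,w'\rangle=q^{-1}\sum_iw_iw_i'$, $|w|^2=\langle w,w\rangle$ and $|w|_1=q^{-1}\sum_i|w_i|$. An $n\times n$ matrix is treated as a vector with $q=n^2$, so $|vw^\top|=|v||w|$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, except in results quoted from \citet{LN}, where constants may depend on $\alpha,\beta$. We omit $\F$ from the risks when it is clear.

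Estimators are Borel maps into $L_2(\mu)$. They may use independent random numbers, since averaging over these does not increase the risk. A supremum over corruptions may be taken inside an expectation, by measurable selection \citep[Propositions 7.47 and 7.50]{BS}.

\section{Main Results}
\begin{definition}[Local entropy]\label{def:ent}
Fix $c\ge2$. Let $\Ml(\tau,c)$ be the largest cardinality of a subset of $\F\cap\Ball(g,\tau)$ with pairwise distances greater than $\tau/c$, maximized over $g\in\F$.
\end{definition}
If $\F$ is star-shaped, shrinking a packing toward $f_0$ shows that $\Ml(\tau,c)$ is nonincreasing in $\tau$.

\subsection{Lower Bounds}\label{sec:lower}
In place of Fano's inequality we use the following result of \citet{Tal}. Here $W_2$ is the Wasserstein distance for the usual, unnormalized Euclidean norm.

\begin{lemma}[Talagrand's inequality]\label{lem:tal}
If $\gamma$ is the standard Gaussian measure on $\mathbb R^n$, then $W_2(\pi,\gamma)^2\le2d_{\mathrm{KL}}(\pi\|\gamma)$ for every probability measure $\pi$.
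\end{lemma}

The next lemma lets the adversary neutralize the observations in a set $B_0$ without changing any of them.

\begin{lemma}[Transport lower bound]\label{lem:transport}
Let $\{f_z:z\in\mathbb R^n\}\subset\F$ be a jointly measurable family. Suppose that $B_0\subset B$ satisfies, for every $z$,
\[
\mu(B_0)=\int_{B_0}f_z\,d\mu=\frac12,\qquad N\int_{B_0}(f_z-1)^2\,d\mu\le t.
\]
Then there are standard Gaussian vectors $Z,Z'$ and an event $\mathcal E$, on a common probability space, such that
\[
\E|Z+Z'|^2\le\frac{8t}n,\qquad
\PP(\mathcal E^c)\le\frac1\epsilon\,\E\int_{B\setminus B_0}|f_Z-f_{Z'}|\,d\mu,\qquad
\R(\F)\ge\frac14\,\E\bigl[\|f_Z-f_{Z'}\|_2^2\,\mathbf 1_{\mathcal E}\bigr].
\]
\end{lemma}

The useful range is $1\ll t\ll n$. There the observations in $B_0$ may distinguish $f_z$ from $f_{-z}$ almost perfectly for any fixed $z$. Nevertheless $f_Z$ can be confused with a density indexed by a point close to $-Z$.

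We now build the classes. For an interval $I\subset[0,1]$ and $w\in\mathbb R^q$, cut $I$ into $2q$ equal pieces. Let $\Gamma_Iw$ take the values $w_1,-w_1,\dots,w_q,-w_q$ on these pieces and vanish off $I$. Let
\[
K_n=\operatorname{conv}\{(v,vv^\top):v\in[-1,1]^n\}.
\]
Every $(u,Q)\in K_n$ has entries in $[-1,1]$ and satisfies $uu^\top\preceq Q$. We encode $Q$ by one of two linear maps $U$, both of which preserve $|\cdot|$:
\begin{itemize}
\item \emph{Type I:} $UQ=Q$. Put $L=2n$.
\item \emph{Type II:} $(UQ)_x=n^{-1}\sum_{i,j}Q_{ij}x_{ij}$, indexed by $x\in\{-1,1\}^{n\times n}$. Put $L=3n^2$.
\end{itemize}

\begin{definition}[Three-interval classes]\label{def:class}
Let $N\epsilon\ge1$. Given $n$, a type, $\delta\in(0,1)$, $\theta\in(0,1/4]$ and $a_1,a_2>0$, set
\[
\eta=\frac{(\epsilon^2+1/N)^{1/2}}\delta,\qquad m_1=\frac{\epsilon}{64a_1\theta},\qquad m_2=\frac\epsilon{32a_2}.
\]
Assume that $m_1,m_2\le1/4$, that $\eta$, $a_2$ and $a_1\sup_{K_n}\|UQ\|_\infty$ are at most $1/2$, and that
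\begin{equation}\label{eq:adm}
N\eta^2\le n\theta^2,\qquad m_1\ge\epsilon,\qquad m_1L\le3N\epsilon^2.
\end{equation}
Take disjoint intervals $B_0,B_1,B_2\subset[0,1]$ of lengths $1/2,m_1,m_2$. Define $\F=\{f_{u,Q}:(u,Q)\in K_n\}$, where
\[
f_{u,Q}=1+\eta\,\Gamma_{B_0}u+a_1\Gamma_{B_1}(UQ)+a_2\Gamma_{B_2}u.
\]
\end{definition}

This is a convex subset of $\F_{[0,1]}^{[1/2,3/2]}$ containing the constant $1$. For arbitrary vectors $u,u'$ and matrices $Q,Q'$,
\begin{equation}\label{eq:dist}
\|f_{u,Q}-f_{u',Q'}\|_2^2=r^2|u-u'|^2+D^2|Q-Q'|^2,\qquad r^2:=\frac{\eta^2}2+a_2^2m_2,\quad D^2:=a_1^2m_1.
\end{equation}

To see the roles of the intervals, consider the point $(v,vv^\top)$. Observations in $B_1$ reveal $v$ up to sign. The interval $B_2$ makes the sign costly to get wrong, but it is short enough for the adversary to rewrite. The sign must therefore be read from the faint signal on $B_0$, in the direction learned from $B_1$. Having seen the observations in $B_0$, the adversary tilts that direction by about $\theta$ and reverses the answer.

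\begin{lemma}[Lower bound for three-interval classes]\label{lem:lower}
Every class in Definition~\ref{def:class} satisfies $\R(\F)\ge r^2/7$.
\end{lemma}

\subsection{Upper Bound}\label{sec:upper}
The attack just described fails if a crude approximation of $Q$ is fixed in advance.

\begin{lemma}[Upper bounds for three-interval classes]\label{lem:upper}
Put $\omega=D^2\theta$ for type I and $\omega=D^2\theta^2$ for type II. Then
\[
\R\vee\Hb\lesssim r^2+\omega,\qquad \Rl(8\delta D)\vee\Hl(8\delta D)\lesssim\delta r^2+\omega.
\]
\end{lemma}

For the rest of this subsection, $\F\subset\F_B^{[\alpha,\beta]}$ is any star-shaped class and $N\ge4$. We first need a pilot estimator with a fourth moment.

\begin{lemma}[Pilot estimator]\label{lem:pilot}
There is an absolute constant $A\ge1$ with the following property. In either model, if the minimax risk is $\rho>0$, then some estimator $\hat f$ satisfies $\E\|\hat f-f\|_2^4\le A^2\rho^2$ for every $f\in\F$ and every corruption. It does not use the last $\lfloor N/4\rfloor$ observations.
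\end{lemma}

\begin{proposition}[The oblivious risk is local]\label{prop:obl}
We have $\Hb\asymp\Hl(12A\sqrt{\Hb})$. The same holds in Huber's model.
\end{proposition}

Against an adaptive adversary we choose a ball by a random rule whose law changes little when the pilot is moved. Fix $\Delta,s>0$ with $M:=\Ml(\Delta,c)<\infty$. Let $\Net$ be a maximal subset of $\F$ with pairwise distances greater than $\Delta/c$; the proof of the next lemma shows that it is finite. Let $\zeta$ be a standard Gaussian vector in the subspace of $L_2(\mu)$ spanned by $\Net$. For $g\in L_2(\mu)$, let $p_g$ be the law of the point of $\Net$ nearest to $g+s\zeta$.

\begin{lemma}[Stable choice of a ball]\label{lem:stable}
For all $g,g'\in L_2(\mu)$, we have $\TV(p_g,p_{g'})\le\|g-g'\|_2/s$. Moreover, if $b\in(0,1)$ and $\Delta^2\ge32s^2\{2\log M+\log(2/b)\}$, then $p_f\{\nu:\|\nu-f\|_2>\Delta\}\le b$ for every $f\in\F$.
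\end{lemma}

\begin{algo}[Stable localization]\label{alg}
Given $\Delta$, put $\ell=4A\sqrt{\R}$, $b=1/(512A^2)$ and $s=\ell/b$.
\begin{enumerate}
\item For each $\nu\in\Net$, fix a nearly minimax estimator $T_\nu$ for $\F\cap\Ball(\nu,\Delta)$ in the adversarial model.
\item Compute the pilot $\hat f$ of Lemma~\ref{lem:pilot} and draw $\hat\nu$ from $p_{\hat f}$.
\item Return the projection of $T_{\hat\nu}(\mathbf X)$ onto $\Ball(\hat f,\ell)$.
\end{enumerate}
\end{algo}

\begin{theorem}[Localization under adversarial corruption]\label{thm:radius}
There is an absolute constant $C$ such that, for every star-shaped $\F$, every $N\ge4$ and every $\epsilon$,
\begin{equation}\label{eq:radius}
\Delta^2\ge C\,\R\,\bigl(1+\log\Ml(\Delta,c)\bigr)
\end{equation}
implies $\Rl(\Delta)\le\R\le2\Rl(\Delta)$.
\end{theorem}

\begin{remark}
Suppose $\R>0$ and let $\Delta^*=\sup\{\Delta:\Delta^2/\R\le1+\log\Ml(\Delta,c)\}$. Apart from the added $1$, this is the solution of \eqref{eq:lecam} for the sample size $1/\R$. Since local entropy is nonincreasing, $\Delta=2\sqrt C\Delta^*$ satisfies \eqref{eq:radius}.
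\end{remark}

\subsection{Minimax Rate}\label{sec:rate}
Our main theorem combines the bounds for classes of type I.

\begin{theorem}[The adversarial risk is not local]\label{thm:main}
Let $\delta=(\epsilon+1/(N\epsilon))^{1/15}$. If $\delta$ is below an absolute constant, there is a convex class $\F\subset\F_{[0,1]}^{[1/2,3/2]}$ with
\[
\R(\F)\asymp\epsilon,\qquad \Rl\bigl(\F,\sqrt{\epsilon/\delta}\bigr)\lesssim\delta\epsilon,\qquad \Hb(\F)\lesssim\delta\epsilon.
\]
\end{theorem}

\begin{remark}
On this class the clean risk and $\xi(\epsilon)$ are both $O(\delta\epsilon)$, since each is $O(\Hb)$. So the upper bound of \citet{LN} is attained although their condition fails by a polynomial factor. Every lower bound proved with i.i.d.\ contaminated samples misses the rate by a factor of order at least $1/\delta$, whether it uses two points, mixtures, Fano's inequality or Assouad's lemma.
\end{remark}

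\begin{remark}
The assumption on $\delta$ is necessary. If $N\epsilon\lesssim1$, the results of \citet{LN} give $\R\asymp\tau^{*2}\wedge d^2$. If $\epsilon\gtrsim1$, they give $\R\asymp\xi(\epsilon)\asymp d^2$, because $\xi(\epsilon)\ge\epsilon^2d^2$ for star-shaped classes. Both formulas are local, and the theorem covers the whole range between these two cases.
\end{remark}

To say exactly what is ruled out, fix $N$ and $\epsilon$, and let $\Phi$ assign a nonnegative number to each convex class. Call $\Phi$ \emph{$K$-local} if, for every such class,
\[
\Phi(\F)\le K\sup_{g\in\F}\Phi\bigl(\F\cap\Ball(g,K\sqrt{\Phi(\F)})\bigr).
\]
The quantities $\tau^{*2}$ and $\xi(\epsilon)$ are $O(1)$-local, because a nearly extremal packing or pair lies in such a ball. The same applies to any formula whose value is witnessed by densities within $O(\sqrt\Phi)$ of one another. By Proposition~\ref{prop:obl}, the risk $\Hb$ itself is $O(1)$-local.

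\begin{corollary}[No local Le Cam equation]\label{cor:nogo}
Suppose that $K\ge1$, that $\Phi$ is $K$-local, and that $\R/K\le\Phi\le K\R$ on all convex subsets of $\F_{[0,1]}^{[1/2,3/2]}$. Then $K\gtrsim(\epsilon+1/(N\epsilon))^{-1/45}$.
\end{corollary}

Classes of type II show that Theorem~\ref{thm:radius} gives the right radius.

\begin{theorem}[Optimality of the radius]\label{thm:sharp}
Fix $\delta\in(0,1)$. For every sufficiently large $n$, with $N=n^8$ and $\epsilon=N^{-1/2}$, there are a convex class $\F\subset\F_{[0,1]}^{[1/2,3/2]}$ and a radius $\Delta$ such that
\[
\Delta^2\asymp\delta^5n\,\R,\qquad \log\Ml(\Delta,c)\lesssim c^2n/\delta^2,\qquad \Rl(\Delta)\lesssim\delta\,\R.
\]
\end{theorem}

This radius satisfies \eqref{eq:radius} with $C$ replaced by a multiple of $\delta^7/c^2$. Hence no condition with $o(\log\Ml)$ in place of $\log\Ml$ implies $\R\lesssim\Rl(\Delta)$.

The classes above depend on $N$, but this is not essential.

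\begin{proposition}[A single class]\label{prop:fixed}
Let $\epsilon=\epsilon_N\to0$ with $N\epsilon\to\infty$, and define $\delta$ as in Theorem~\ref{thm:main}. There is one convex class $\F\subset\F_{[0,1]}^{[1/2,3/2]}$ such that, for infinitely many $N$,
\[
\frac\epsilon{\log(1/\delta)}\lesssim\R\lesssim\epsilon,\qquad \Rl\bigl(\sqrt{\epsilon/\delta}\bigr)\vee\Hb\lesssim\delta\epsilon.
\]
\end{proposition}

\begin{remark}
An estimator over a convex class can be projected onto its closure. On $\F_{[0,1]}^{[1/2,3/2]}$, squared $L_2$ distance, squared Hellinger distance and Kullback--Leibler divergence are equivalent. The counterexamples therefore hold for these losses too.
\end{remark}

\section{Discussion}\label{sec:disc}
Under oblivious contamination, the risk of a star-shaped class is determined by balls whose radius is the estimation error. Under adversarial corruption, that radius must in general be multiplied by the square root of the local entropy, and this enlargement always suffices. The gap in \citet{LN} therefore cannot be closed by a local formula, even for convex classes.

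We have not found an explicit geometric formula for the adversarial risk. Lemma~\ref{lem:transport} suggests that one would have to involve concentration of measure on the class. We have also not optimized the exponent $1/15$, and the largest possible ratio $\R/\Hb$ is unknown. Finally, our classes are built for the purpose. It would be interesting to know whether the same attack changes the rate for a familiar high-dimensional family, such as Gaussian mixtures.

\appendix
\section{Minimax Lower Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:transport}]
Consider the Bayesian model in which $Z\sim\gamma$ and the clean sample is drawn from $f_Z$. Let $\mathbf Y$ be the sample with every observation outside $B_0$ replaced by a symbol $*$. Given $Z=z$, the law of $Y_1$ has $\chi^2$-divergence $\int_{B_0}(f_z-1)^2d\mu\le t/N$ from its law under the density $1$. Hence $I(Z;\mathbf Y)\le t$. Equivalently, the posterior $\pi_{\mathbf Y}$ satisfies $\E\,d_{\mathrm{KL}}(\pi_{\mathbf Y}\|\gamma)\le t$.

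Let $\check\pi_y$ be the image of $\pi_y$ under $z\mapsto-z$. Since $\gamma$ is symmetric, the triangle inequality and Lemma~\ref{lem:tal} give
\[
W_2(\pi_y,\check\pi_y)^2\le4W_2(\pi_y,\gamma)^2\le8d_{\mathrm{KL}}(\pi_y\|\gamma).
\]
Optimal couplings can be chosen measurably in $y$ \citep[Corollary 5.22]{Vil}. We obtain a triple $(Z,Z',\mathbf Y)$ such that $\E|Z+Z'|^2\le8t/n$, and such that $(Z,\mathbf Y)$ and $(Z',\mathbf Y)$ both follow the Bayesian model.

Complete $\mathbf Y$ to two samples $\tilde{\mathbf X},\tilde{\mathbf X}'$. Where $Y_i\ne*$, set $\tilde X_i=\tilde X_i'=Y_i$. Where $Y_i=*$, draw $(\tilde X_i,\tilde X_i')$ from a maximal coupling of the densities $2f_Z$ and $2f_{Z'}$ on $B\setminus B_0$, independently over $i$ given $(Z,Z',\mathbf Y)$. Then $\tilde{\mathbf X}$ is i.i.d.\ from $f_Z$ given $Z$, and $\tilde{\mathbf X}'$ is i.i.d.\ from $f_{Z'}$ given $Z'$. The expected number of differing coordinates is at most $N\,\E\int_{B\setminus B_0}|f_Z-f_{Z'}|d\mu$. Let $\mathcal E$ be the event that at most $\epsilon N$ coordinates differ. Markov's inequality gives the bound on $\PP(\mathcal E^c)$.

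When the truth is $f_z$, let the adversary draw $\tilde{\mathbf X}'$ from its conditional law given $Z=z$ and the clean sample. It reports $\tilde{\mathbf X}'$ if this is within its budget, and otherwise changes nothing. Suppose that $\hat f$ has worst-case risk $\rho$. Averaging over $Z$ against this adversary, and over $Z'$ with no corruption, gives
\[
2\rho\ge\E\Bigl[\mathbf 1_{\mathcal E}\bigl(\|\hat f(\tilde{\mathbf X}')-f_Z\|_2^2+\|\hat f(\tilde{\mathbf X}')-f_{Z'}\|_2^2\bigr)\Bigr]\ge\frac12\,\E\bigl[\mathbf 1_{\mathcal E}\|f_Z-f_{Z'}\|_2^2\bigr].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $\phi(x)=2\PP\{N(0,1)\le x\}-1$, applied coordinatewise. This function is odd and $1$-Lipschitz, and it sends $\gamma$ to the uniform law on $[-1,1]^n$. Apply Lemma~\ref{lem:transport} to $f_z=f_{\phi(z),\phi(z)\phi(z)^\top}$, with $t=N\eta^2/2\le n\theta^2/2$. Write $v=\phi(Z)$ and $v'=\phi(Z')$. Then $\E|v+v'|^2\le\E|Z+Z'|^2\le4\theta^2$.

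The identity $vv^\top-v'v'^\top=v(v+v')^\top-(v+v')v'^\top$ gives $|vv^\top-v'v'^\top|\le2|v+v'|$. Since $|\cdot|_1\le|\cdot|$,
\[
\E\int_{B\setminus B_0}|f_Z-f_{Z'}|\,d\mu\le2a_1m_1\E|v+v'|+2a_2m_2\le4a_1m_1\theta+2a_2m_2=\frac\epsilon8.
\]
Thus $\PP(\mathcal E^c)\le1/8$. Also $\E|v|^2=\E|v'|^2=1/3$, so the parallelogram identity gives $\E|v-v'|^2\ge4/3-4\theta^2\ge13/12$. As $|v-v'|^2\le4$, we obtain $\E[|v-v'|^2\mathbf 1_{\mathcal E}]\ge7/12$. By \eqref{eq:dist}, $\R\ge7r^2/48\ge r^2/7$.
\end{proof}

\section{Minimax Upper Bound}
We will use the inclusion
\begin{equation}\label{eq:signs}
K_n\subset\operatorname{conv}\{(y,yy'^\top):y,y'\in\{-1,1\}^n\}.
\end{equation}
It holds because $(v,vv^\top)=\E(y,yy'^\top)$ when $y,y'$ are independent random sign vectors with mean $v$.

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Let the truth be $f_{u,Q}$. In both models the data differ from a clean sample in $S$ coordinates, where $\E(S/N)^2\le2\epsilon^2$. In the oblivious model this follows from a maximal coupling, under which $S$ is binomial and $\E(S/N)^2\le\epsilon^2+\epsilon/N$.

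\emph{Estimating $Q$.} We use a minimum distance estimator in the style of \citet{Yat}. For type I, let $\T=\{yy'^\top:y,y'\in\{-1,1\}^n\}$. For type II, let $\T$ consist of the vectors $\operatorname{sign}(UW)$, where $W$ runs through a $1/4$-net of the sphere $\{|W|=1\}$ with at most $9^{n^2}$ points. In both cases $\log\#\T\le L$.

For $w\in\T$, put $\hat T_w=N^{-1}\sum_i(\Gamma_{B_1}w)(X_i)$. For a clean observation, the summand is bounded by $1$, has mean $a_1m_1\langle w,UQ\rangle$, and has second moment at most $3m_1/2$. Corruption changes each $\hat T_w$ by at most $2S/N$. Bernstein's inequality and a union bound give
\[
\E\max_{w\in\T}\bigl(\hat T_w-a_1m_1\langle w,UQ\rangle\bigr)^2\lesssim\frac{m_1L}N+\frac{L^2}{N^2}+\epsilon^2\lesssim\epsilon^2,
\]
where the last step uses \eqref{eq:adm}. Let $\hat Q$ minimize $\max_w|\hat T_w-a_1m_1\langle w,UQ'\rangle|$ over the matrices $Q'$ occurring in $K_n$. Put $H=\hat Q-Q$ and $\|H\|_{\T}=\max_w|\langle w,UH\rangle|$. Since $a_1m_1=\epsilon/(64\theta)$, the triangle inequality gives $\E\|H\|_{\T}^2\lesssim\theta^2$.

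For type I, \eqref{eq:signs} gives $|H|^2=\langle H,\hat Q\rangle-\langle H,Q\rangle\le2\|H\|_{\T}$. For type II and $H\ne0$, take $W$ in the net within $1/4$ of $H/|H|$. Khintchine's inequality gives $|UW|_1\ge1/\sqrt3$, so
\[
\|H\|_{\T}\ge\langle\operatorname{sign}(UW),UH\rangle\ge(1/\sqrt3-1/4)|H|\ge|H|/4.
\]
In both cases $D^2\,\E|\hat Q-Q|^2\lesssim\omega$. By \eqref{eq:dist}, the estimator $f_{0,\hat Q}$ proves the first claim.

\emph{Estimating $u$ on a ball.} Suppose that the truth is within $8\delta D$ of a known $f_{u_0,Q_0}\in\F$. Then $\|Q-Q_0\|_{\mathrm{op}}/n\le|Q-Q_0|\le8\delta$. Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $Q_0/n$ with eigenvalue at least $\delta$, and let $\Pi^\perp=I-\Pi$. Since $uu^\top\preceq Q$,
\[
|\Pi^\perp u|^2\le\frac1n\|\Pi^\perp Q\,\Pi^\perp\|_{\mathrm{op}}\le9\delta.
\]
Also $\Pi\preceq Q_0/(n\delta)$, so every diagonal entry of $\Pi$ is at most $1/(n\delta)$.

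Define $e(x)\in\mathbb R^n$ by $(\Gamma_{B_0}w)(x)=\sum_jw_je_j(x)$. It is a signed coordinate vector on $B_0$ and zero elsewhere, and $\E\,e(\tilde X_1)=\eta u/(2n)$. Put
\[
\hat u=\frac1N\sum_{i=1}^N\frac{2n}\eta\,\Pi e(X_i).
\]
Each summand has norm at most $2/(\eta\sqrt\delta)$, because $|\Pi e(x)|^2\le1/(n^2\delta)$. For a clean observation it has mean $\Pi u$. Therefore
\[
\E|\hat u-\Pi u|^2\le\frac{8/N+32\,\E(S/N)^2}{\eta^2\delta}\le\frac{64(1/N+\epsilon^2)}{\eta^2\delta}=64\delta.
\]
Thus $\E|\hat u-u|^2\le73\delta$, and the estimator $f_{\hat u,\hat Q}$ proves the second claim.
\end{proof}

For the general results, set $\lambda=1/14$ and $g^\lambda=f_0+\lambda(g-f_0)$. Take four disjoint groups of $N'=\lfloor N/4\rfloor\ge N/7$ indices, the fourth being the last $N'$. The next lemma runs an estimator on a single group by mixing in artificial observations, a device also used by \citet{YB}.

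\begin{lemma}[Dilution]\label{lem:dilute}
In either model, every estimator $T$ yields estimators $T^{(1)},\dots,T^{(4)}$, each using only its own group and its own random numbers, with the following property. Suppose that $T$ has risk at most $\rho$ at $f^\lambda$ under every corruption. Then, when the truth is $f$, we have $\|T^{(j)}-f\|_2\le V_j$ for independent random variables $V_j$ with $\E V_j^2\le392\rho$.
\end{lemma}

\begin{proof}
We may take $T$ to be nonrandomized. Mark each of $N$ positions independently with probability $\lambda$, and condition on there being at most $N'$ marks. This event has probability at least $1/2$ by Markov's inequality. Fill the marked positions with successive observations from group $j$, and the others with fresh draws from $f_0$. Apply $T$ to this sample and put $T^{(j)}=f_0+(T-f_0)/\lambda$. Its error is $\|T-f^\lambda\|_2/\lambda$.

In the adversarial model, build a second sample with the same random numbers from the clean observations. Its law is at most twice the law of an i.i.d.\ sample from $f^\lambda$, and it differs from the first sample in at most $\epsilon N$ positions. Let $V_j$ be the supremum of $\|T-f^\lambda\|_2/\lambda$ over all changes of at most $\epsilon N$ entries of the second sample. Then $\E V_j^2\le2\rho/\lambda^2=392\rho$. The $V_j$ depend on disjoint sets of clean observations and random numbers, so they are independent.

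In the oblivious model, let $P$ be the sampling law. The law of the constructed sample is at most twice that of an i.i.d.\ sample from $\lambda P+(1-\lambda)f_0\,d\mu$. This mixture is an allowed contamination of $f^\lambda$, and it has Huber's form if $P$ does. Take $V_j$ to be the error itself.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
We use the median device of \citet{NY}. Apply Lemma~\ref{lem:dilute} to an estimator with worst-case risk at most $2\rho$. Let $\hat f$ be a member of the closest pair among $T^{(1)},T^{(2)},T^{(3)}$, and let $V$ be the median of $V_1,V_2,V_3$. Two of the three estimates lie within $V$ of $f$. The closest pair contains one of these two and has distance at most $2V$. Hence $\|\hat f-f\|_2\le3V$. Since $V^4\le\sum_{i<j\le3}V_i^2V_j^2$, independence gives $\E\|\hat f-f\|_2^4\le243(784\rho)^2$.
\end{proof}

Both localization proofs end by projecting onto a ball around the pilot. Let $\rho$ be the minimax risk, $\ell=4A\sqrt\rho$ and $\mathcal G=\{\|\hat f-f\|_2\le\ell\}$. Let $\tilde f$ be the projection of any estimator $T$ onto $\Ball(\hat f,\ell)$. On $\mathcal G$ this ball contains $f$, so $\|\tilde f-f\|_2\le\|T-f\|_2\wedge2\ell$. Off $\mathcal G$ we have $\|\tilde f-f\|_2\le2\|\hat f-f\|_2$, which contributes at most $4A^2\rho^2/\ell^2=\rho/4$ to the risk. Therefore
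\begin{equation}\label{eq:clip}
\E\|\tilde f-f\|_2^2\le\E\bigl[\mathbf 1_{\mathcal G}\,(\|T-f\|_2^2\wedge4\ell^2)\bigr]+\rho/4.
\end{equation}
Both results are trivial when $\rho=0$, so we assume $\rho>0$. Below, $\iota>0$ is an arbitrarily small tolerance in the choice of nearly minimax estimators.

\begin{proof}[Proof of Proposition~\ref{prop:obl}]
Fix a dense sequence in $\F$. Let $\hat g$ be its first member within $2\ell$ of $\hat f$, or $f_0$ if there is none. On $\mathcal G$ we have $\|\hat g-f\|_2\le3\ell$, and so $f^\lambda\in\F\cap\Ball(\hat g^\lambda,3\ell)$. Take a nearly minimax estimator for this ball and run it on the fourth group as in Lemma~\ref{lem:dilute}. That group is independent of $\hat f$. On $\mathcal G$, the conditional risk given $\hat f$ is therefore at most $392(\Hl(3\ell)+\iota)$. By \eqref{eq:clip}, $\Hb\le392\Hl(3\ell)+\Hb/4$. The inequality $\Hl\le\Hb$ is immediate. The same proof applies to Huber's model.
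\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Put $h=\Delta/c$. We first show that $\#(\Net\cap\Ball(g,c^jh))\le M^j$ for all $g\in\F$ and $j\ge1$. The case $j=1$ is the definition of $M$. For the induction step, a maximal $c^jh$-separated subset of $\F\cap\Ball(g,c^{j+1}h)$ covers that set at radius $c^jh$ and has at most $\Ml(c^{j+1}h,c)\le M$ points. In particular $\Net$ is finite, since $\F$ is bounded.

The selected point depends only on the projection of $g+s\zeta$ onto the span of $\Net$. The first claim therefore follows from Pinsker's inequality for two Gaussian laws with covariance $s^2I$.

For the second claim, choose $\nu_0\in\Net$ with $\|\nu_0-f\|_2\le h$. If a point $\nu$ with $x=\|\nu-f\|_2>\Delta$ is selected, then $\int\zeta(\nu-\nu_0)\,d\mu\ge(x^2-h^2)/(2s)$. The left side is a centered Gaussian with standard deviation at most $x+h$. Since $x>2h$, the probability of this event is at most
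\[
\exp\{-(x-h)^2/(8s^2)\}\le\exp\{-x^2/(32s^2)\}.
\]
For $j\ge1$, the shell $c^{j-1}\Delta<x\le c^j\Delta$ contains at most $M^{j+1}\le M^{2j}$ points of $\Net$, and on it $x^2\ge j\Delta^2$. The total probability is at most
\[
\sum_{j\ge1}\bigl(M^2e^{-\Delta^2/(32s^2)}\bigr)^j\le\sum_{j\ge1}(b/2)^j\le b.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
Run Algorithm~\ref{alg}. Here $b$ and $s^2/\R$ are absolute constants, so \eqref{eq:radius} implies the hypothesis of Lemma~\ref{lem:stable} when $C$ is large enough. Fix $f$ and an adversary, and put $\Lambda_\nu=\|T_\nu(\mathbf X)-f\|_2^2\wedge4\ell^2$.

Given the data and the pilot, $\hat\nu$ has law $p_{\hat f}$. On $\mathcal G$ this law is within $\ell/s=b$ of the deterministic law $p_f$ in total variation. Hence
\[
\E[\mathbf 1_{\mathcal G}\Lambda_{\hat\nu}]\le\sum_{\nu\in\Net}p_f(\nu)\,\E\Lambda_\nu+4\ell^2b.
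\]
For each fixed $\nu$ within $\Delta$ of $f$, we have $\E\Lambda_\nu\le\Rl(\Delta)+\iota$. The remaining points have $p_f$-mass at most $b$. The right side is thus at most $\Rl(\Delta)+\iota+8\ell^2b$, and $8\ell^2b=\R/4$. By \eqref{eq:clip}, the worst-case risk of the algorithm is at most $\Rl(\Delta)+\iota+\R/2$. It is also at least $\R$. Letting $\iota\to0$ gives $\R\le2\Rl(\Delta)$. The other inequality is immediate.
\end{proof}

\section{Minimax Rate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Note that $\epsilon^2+1/N=\epsilon\delta^{15}$, $\epsilon\le\delta^{15}$ and $N\epsilon\ge\delta^{-15}$. Take a class of type I with
\[
\theta=\delta^4,\qquad a_1=\delta,\qquad a_2=\tfrac12,\qquad n=\lceil N\epsilon\delta^5\rceil\le2N\epsilon\delta^5.
\]
Then $\eta^2=\epsilon\delta^{13}$, $m_1=\epsilon/(64\delta^5)$ and $m_2=\epsilon/16$. We have $N\eta^2=N\epsilon\delta^5\theta^2\le n\theta^2$ and $m_1L\le N\epsilon^2/16$. The other requirements of Definition~\ref{def:class} hold when $\delta\le1/4$. Moreover
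\[
r^2\asymp\epsilon,\qquad D^2=\frac\epsilon{64\delta^3},\qquad 8\delta D=\sqrt{\epsilon/\delta},\qquad\omega=\frac{\delta\epsilon}{64}.
\]
Lemmas~\ref{lem:lower} and~\ref{lem:upper} give $\R\asymp\epsilon$ and $\Hb\lesssim\epsilon$. They also show that both local risks at radius $\sqrt{\epsilon/\delta}$ are $O(\delta\epsilon)$. For small $\delta$ we have $12A\sqrt{\Hb}\le\sqrt{\epsilon/\delta}$, so Proposition~\ref{prop:obl} gives $\Hb\lesssim\delta\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nogo}]
We must show that $K^3\gtrsim1/\delta$, and we may assume that $\delta$ is small. Take $\F$ from Theorem~\ref{thm:main}. If $K^3\R(\F)>\epsilon/\delta$, the claim follows from $\R(\F)\lesssim\epsilon$. Otherwise $K\sqrt{\Phi(\F)}\le\sqrt{\epsilon/\delta}$. The balls of $\F$ are convex classes, so the assumed comparison with $\R$ applies to them as well. Thus
\[
\epsilon\lesssim\R(\F)\le K\Phi(\F)\le K^3\,\Rl\bigl(\F,\sqrt{\epsilon/\delta}\bigr)\lesssim K^3\delta\epsilon.\qedhere
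\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Take a class of type II with
\[
\theta=\frac{\sqrt2}{\delta\sqrt n},\qquad a_1=\frac{\delta}{64\sqrt2\,n^{3/2}},\qquad a_2=\frac1{\delta n^2}.
\]
Then $\eta=\sqrt2/(\delta n^4)$, $m_1=n^{-2}$ and $m_2=\delta/(32n^2)$. The first and third conditions in \eqref{eq:adm} hold with equality. Since $\|UQ\|_\infty\le n$, all other requirements of Definition~\ref{def:class} hold for large $n$. For such $n$,
\[
r^2\asymp\frac1{\delta n^6},\qquad D^2\asymp\frac{\delta^2}{n^5},\qquad\omega\asymp\frac1{n^6}\asymp\delta r^2,\qquad r\le D.
\]
Put $\Delta=8\delta D$. Lemmas~\ref{lem:lower} and~\ref{lem:upper} give $\R\asymp r^2$ and $\Rl(\Delta)\lesssim\delta\R$. Hence also $\Delta^2\asymp\delta^5n\R$.

The entropy bound follows from Maurey's sampling argument. By \eqref{eq:signs}, each $f\in\F$ is a convex combination of $4^n$ fixed functions, each at squared distance $r^2+D^2\le2D^2$ from $1$. Sampling $k$ of them independently shows that $f$ is within $D\sqrt{2/k}$ of one of at most $4^{nk}$ averages. For $k=\lceil c^2/\delta^2\rceil$, this distance is at most $\Delta/(2c)$. A ball of that radius cannot contain two points more than $\Delta/c$ apart. Therefore $\log\Ml(\Delta,c)\le nk\log4\lesssim c^2n/\delta^2$.
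\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Choose rapidly increasing sample sizes $N_j$, and let $\epsilon_j,\delta_j,\F_j$ be the corresponding objects from the proof of Theorem~\ref{thm:main}. By splitting binary digits, choose maps $\chi_j:[0,1]\to[0,1]$ that are independent and uniform under Lebesgue measure. Define the convex class
\[
\F=\Bigl\{\sum_{j\ge1}2^{-j}g_j\circ\chi_j:\ g_j\in\F_j\Bigr\}\subset\F_{[0,1]}^{[1/2,3/2]}.
\]
Under $f\in\F$, the variable $\chi_j(\tilde X_1)$ has density $h_j=1+2^{-j}(g_j-1)\in\F_j$. Moreover $f-1=\sum_j(h_j-1)\circ\chi_j$ is an orthogonal decomposition. In particular, if $f$ lies in a given ball of $\F$, then $h_j$ lies in a given ball of $\F_j$ with the same radius.

At $N=N_j$, estimate $h_j$ from $\chi_j(X_1),\dots,\chi_j(X_N)$ using the appropriate estimator from Theorem~\ref{thm:main}. For $i<j$, the class $\F_i$ consists of step functions on a fixed finite partition. In either model, histograms therefore estimate the sum of these components with risk at most $C_j(\epsilon_j^2+1/N_j)=C_j\delta_j^{15}\epsilon_j$, where $C_j$ depends only on $N_1,\dots,N_{j-1}$. For $i>j$, estimate $h_i$ by $1$, at a total cost $O(\sum_{i>j}\epsilon_i/\delta_i^3)=O(\sum_{i>j}\delta_i^{12})$. If the $N_j$ grow fast enough, both extra costs are $O(\delta_j\epsilon_j)$ for every $j$. This proves the upper bounds.

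For the lower bound, start from a corrupted sample from $g\in\F_j$. Keep each observation with probability $2^{-j}$, and otherwise replace it by a uniform draw. Then replace each resulting value $y$ by a draw from Lebesgue measure conditioned on $\chi_j=y$. This yields a sample from $1+2^{-j}(g-1)\circ\chi_j\in\F$ with at most $\epsilon_jN_j$ corruptions. Projecting an estimate of this density onto functions of $\chi_j$ and rescaling gives an estimate of $g$, with error larger by a factor of at most $2^j$. Hence $\R(\F)\ge4^{-j}\R(\F_j)\gtrsim4^{-j}\epsilon_j$. It remains to take $N_j$ so large that $\log(1/\delta_j)\ge4^j$.
\end{proof}

\end{document}
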